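\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Rhat}{\widehat{\mathcal{R}}}
\newcommand{\Rr}{\mathcal{R}_r}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\yy}{\mathbf{y}}

\title{\bf Certified Reachable Sets over Long Horizons for Scalar One-Dimensional Reaction--Diffusion Equations}
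\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reachability certificate consists of a set containing all reachable states and a bound on how much more it contains. For uncertain nonlinear reaction--diffusion equations, the existing certificate, built from finite elements and a reduced model, amplifies the approximation errors exponentially in the horizon $T$. We treat the same class of equations, namely scalar equations on an interval with a dissipative $C^{1,1}$ reaction, and make no hyperbolicity assumption. We add a fixed number of initial-state offsets to the parameters of the reduced model. If this model has error at most $\delta$ over each unit time interval and $T^3\delta$ is small, then inflating its reachable set by $O(T^3\delta)$ gives a sound enclosure. Up to the tolerance of the ODE reachability tool, each enclosed state is within $O(T^3\delta)$ of a state that the PDE reaches from initial data perturbed by $O(T^3\delta)$. For certificates based on the model and $\delta$ alone, the power $3$ is optimal and the perturbation cannot be omitted. Under Lipschitz dependence on finitely many parameters, the Hausdorff distance to the exact reachable set is also bounded polynomially in $T$, for almost every size of an uncertainty in the first modes of the initial state. Under the same hypothesis, enclosures at integer times that are tight up to a small initial perturbation require only polynomially many simulations.
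\end{abstract}

\section{Introduction}\label{sec1}

Reaction--diffusion equations describe fronts, thresholds and patterns in chemistry and biology. Their coefficients are seldom known exactly, so a safety guarantee must cover every state that the admissible parameters can produce. Switching and slow transients take many time units, and the dependence of the guarantee on the horizon therefore matters.

Set propagation for ordinary differential equations (ODEs) is surveyed in~\cite{althoff}, and linear parabolic equations are treated in~\cite{tran}. Our starting point is the work of Ouchdiri, Maghenem, Benjelloun and Saoud~\cite{source} on nonlinear scalar equations. They apply the finite element method (FEM), build a reduced-order model (ROM) by proper orthogonal decomposition (POD), and enclose the reachable set of the ROM with tolerance $\eta$. Their Theorem~1 and Proposition~1 give an enclosure $\Rhat(t)$ of the true reachable set $\Rcal(t)$ with
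\begin{equation}\label{old}
\dH(\Rhat(t),\Rcal(t))\le 2\varepsilon_h+2\varepsilon_r+\eta,\qquad
\varepsilon_r^2=C_0\Big(C_1\sum_{i>r}\sigma_i^2+C_2\rho_P\Big),\qquad C_0\ge e^{(2\mu+1)T}.
\end{equation}
Here $\varepsilon_h$ is the FEM error on $[0,T]$, the $\sigma_i$ are the POD singular values, $\rho_P$ is the covering radius of the parameter samples, and $\mu$ bounds the slope of the reaction from above. For $\mu\ge0$, a fixed accuracy in~\eqref{old} thus calls for exponentially many samples. Finer POD estimates at unsampled parameters are proved in~\cite{garcia} on a fixed time interval. Rigorous integrators~\cite{berg,lessard} validate solutions a posteriori, with stability constants computed case by case.

Exponential factors are classically avoided by shadowing, in which a computed trajectory is compared with an exact one having slightly different initial data. Bounds uniform in time are known near a hyperbolic equilibrium~\cite{sanz} and near the attractor of a Morse--Smale system~\cite{larsson,arrieta}. These hypotheses fail when the parameter set contains a bifurcation value. Without hyperbolicity, there are results for finite-dimensional maps under conditions on the degenerate fixed point~\cite{petrov}. Polynomial shadowing on finite intervals is studied for diffeomorphisms in~\cite{tikhomirov}, mainly as a condition implying structural stability.

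This paper proves that \emph{every} equation in the class of~\cite{source} has a finite-time shadowing property with constant $O(T^3)$, uniformly through bifurcations. We deduce a certificate in which $\varepsilon_h+\varepsilon_r$ is replaced by $\Gamma T^3\delta$, where $\delta$ is the error over one time unit and $\Gamma$ is independent of $T$. No density of parameter samples and no affine parameter dependence are needed. The Hausdorff bound has one additional term, the sensitivity of the exact reachable set to its initial data. This term can grow exponentially, and we show that it then obstructs every certificate based on the model and $\delta$. We also show that, for Lipschitz families with finitely many parameters, it grows polynomially for almost every size of the initial uncertainty.

The shadowing estimate is a quantitative counterpart of the transversality theorem of Henry~\cite{henry85} and Angenent~\cite{angenent86}. From them we take the idea of combining the oscillation structure of the linearized equation with the fact that $\partial_tu$ solves it. Our Lemma~\ref{lem:linear} is a finite-time version of the Floquet theory of~\cite{chow}, derived by the compound-operator method of total positivity~\cite{karlin,schwarz}. The main new step is Lemma~\ref{lem:valley}. The fixed-point proof of soundness is in the spirit of inverse shadowing~\cite{corless}, and the covering arguments come from the theory of exponential attractors~\cite{emz}.

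Section~\ref{sec2} sets up the equation and its reduction. Section~\ref{sec3} contains the main result and its proof. Section~\ref{sec4} discusses optimality and the examples of~\cite{source}, and Section~\ref{sec5} concludes.

\textbf{Notation.} Let $\Omega=(0,L)$ and $H=L^2(\Omega)$, with inner product $(\cdot,\cdot)$, norm $\|\cdot\|$ and closed balls $\B_R$ centred at $0$. We use $\|\cdot\|$ also for operator norms, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. The unit vector $e_i$, $i\ge1$, is proportional to $\cos((i-1)\pi x/L)$. We set $\nu_i=((i-1)\pi/L)^2$ and $E_j=\operatorname{span}\{e_1,\dots,e_j\}$. The excess of $A$ over $B$ is $\ex(A,B)=\sup_{a\in A}\dist(a,B)$, and $\dH$ is the Hausdorff distance. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Unless stated otherwise, constants depend only on $L$ and on the constants in the assumptions in force. They never depend on $T$, $p$ or the discretization.

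\section{Reduction of the Equation with Initial Offsets}\label{sec2}

For an integer horizon $T\ge1$ and a parameter $p$ in a set $P$, consider
\[
\Sigma:\quad \partial_tu=d(p)\,\partial_{xx}u+f(u;p)\ \text{ in }\Omega\times(0,T],\qquad
\partial_xu=0\ \text{ on }\partial\Omega,\qquad u(0)=u_0(p).
\]
We often omit $p$, and write $f'=\partial_uf$.

\begin{ass}\label{ass1}
There are $d_{\min},d_{\max},\ell,\mu>0$ such that, for all $p\in P$, we have $d_{\min}\le d(p)\le d_{\max}$, $f(\cdot;p)\in C^{1,1}(\R)$, and
\[
|f(0)|,\ |f'|,\ \operatorname{Lip}(f')\le\ell,\qquad f'\le\mu,\qquad uf(u)\le \ell-u^2/\ell .
\]
Moreover, $u_0(p)$ satisfies the boundary condition and $\|u_0(p)\|_{H^2}\le\ell$.
\end{ass}

\begin{rem}\label{rem1}
Assumptions~1 and~2 of~\cite{source}, with $P$ bounded, imply Assumption~\ref{ass1} and Assumption~\ref{ass2} below once $f$ is modified outside the invariant interval $[0,M]$ of that paper. Let $f'$ decrease at unit rate with the distance to $[0,M]$ until it reaches $-1-\sup_{[0,M]\times P}|f'|$, and keep it constant from there on. This changes neither $\sup f'$ nor the solutions that start in $[0,M]$.
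\end{rem}

Let $S(t)=S_p(t)$ be the semiflow of $\Sigma$ on $H$. Testing the equation with $u$ gives
\begin{equation}\label{diss}
\|S(t)y\|^2\le e^{-2t/\ell}\|y\|^2+\ell^2L\,(1-e^{-2t/\ell}).
\end{equation}
Hence large balls are forward invariant. Also, a sequence with $\|y_0\|\le\ell+4$ and $\|y_n-S(\tau)y_{n-1}\|\le1$, where $\tau\ge1$, stays in a fixed ball.

For a measurable potential $a(x,t)$ with $|a|\le\ell$ and $a\le\mu$, let $U^a(t,t')$ be the evolution operator of
\begin{equation}\label{lin}
\partial_tw=d\,\partial_{xx}w+aw,\qquad \partial_xw|_{\partial\Omega}=0 .
\end{equation}
The following facts are standard.

\begin{lem}\label{lem:flow}
Let Assumption~\ref{ass1} hold, fix $\tau,R>0$, and let $0<t\le\tau$. With constants that may depend on $\tau$ and $R$:
\begin{enumerate}[(a)]
\item For $y,\tilde y\in H$, the difference $w=S(t)y-S(t)\tilde y$ satisfies $\|w\|\le e^{\mu t}\|y-\tilde y\|$ and $t^{1/4}\|w\|_\infty+t^{1/2}\|w\|_{H^1}\lesssim\|y-\tilde y\|$.
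\item The map $S(t)$ is Fr\'echet differentiable on $H$, with $DS(t)(y)=U^a(t,0)$ for $a=f'(S(\cdot)y)$. The derivative is Lipschitz in $y$, and $\|DS(t)(y)v\|_\infty\lesssim t^{-1/4}\|v\|$.
\item The map $y\mapsto t\,\partial_tS(t)y$ is bounded and Lipschitz on $\B_R$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\mathcal L=d\,\partial_{xx}$. The comparison $|U^a(t,0)v|\le e^{\mu t}e^{t\mathcal L}|v|$, Duhamel's formula and the smoothing of $e^{t\mathcal L}$ give the bounds in (a) for solutions of~\eqref{lin}. A difference of two solutions of $\Sigma$ solves~\eqref{lin} with a mean-value potential, so (a) follows.

Duhamel's formula also gives $\|U^a(t,0)-U^{\tilde a}(t,0)\|\lesssim\int_0^t\|a-\tilde a\|_\infty$. By (a), this integral is $O(\|y-\tilde y\|)$ when $a=f'(S(\cdot)y)$ and $\tilde a$ is either $f'(S(\cdot)\tilde y)$ or the mean-value potential. This proves (b).

For (c) we use the time-scaling device of~\cite{angenent90}. The function $u(t)=S(t)y$ belongs to $C^1((0,\infty);H)$ \cite[Ch.~3]{henry81} and satisfies
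\[
u(\lambda t)=e^{\lambda t\mathcal L}y+\lambda\int_0^te^{\lambda(t-\theta)\mathcal L}f(u(\lambda\theta))\dd\theta .
\]
Since $\|t\mathcal Le^{t\mathcal L}\|\le1$, Gronwall's lemma gives $\|u(\lambda t)-u(t)\|\lesssim|\lambda-1|$ for $|\lambda-1|\le1/2$. Thus $w=t\,\partial_tu$ is bounded, and we may differentiate under the integral at $\lambda=1$:
\[
w(t)=t\mathcal Le^{t\mathcal L}y+\int_0^t\big(I+(t-\theta)\mathcal L\big)e^{(t-\theta)\mathcal L}f(u(\theta))\dd\theta+\int_0^te^{(t-\theta)\mathcal L}f'(u(\theta))w(\theta)\dd\theta .
\]
Subtract the same identity for $\tilde y$. By (a), $\|(f'(u)-f'(\tilde u))w\|\lesssim\theta^{-1/4}\|y-\tilde y\|$ at time $\theta$, and Gronwall's lemma gives the Lipschitz bound.
\end{proof}

Let $k\ge1$ be the smallest integer such that
\begin{equation}\label{defk}
d_{\min}\pi^2\,k(2k+1)\ge6\mu L^2 .
\end{equation}
An \emph{offset} is a vector $z\in E_k$ added to the initial condition. We write
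\[
Z_s:=E_k\cap\B_s,\qquad u(t;p,z):=S_p(t)(u_0(p)+z).
\]
We follow the three steps of~\cite{source}, with the $k$ coordinates of $z$ as additional parameters.

\subsection{Step 1: Finite Elements}

Let $X_h$ be the space of continuous piecewise linear functions on a uniform mesh of size $h$. For a finite-dimensional space $Y\subset H^1(\Omega)$, the Galerkin equation is
\begin{equation}\label{gal}
(\partial_ty,\chi)+d\,(\partial_xy,\partial_x\chi)-(f(y),\chi)=0\qquad\forall\chi\in Y .
\end{equation}
The FEM model is the case $Y=X_h$.

Let $A=I-\partial_{xx}$ with Neumann conditions, and let $A_Y$ be its Galerkin version on $Y$. Let $\Pi_Y$ and $R_Y$ be the orthogonal projectors onto $Y$ in $L^2$ and in $H^1$. Put $K=A^{-1}$ and $K_Y=A_Y^{-1}\Pi_Y=R_YK$. Since $((K-K_Y)g,g)=\|(I-R_Y)Kg\|_{H^1}^2$, we have
\begin{equation}\label{gamma}
\gamma(Y):=\|K-K_Y\|=\sup_{\|Aw\|\le1}\dist_{H^1}(w,Y)^2\le1 .
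\end{equation}
Nodal interpolation gives $\gamma(X_h)\lesssim h^2$.

\subsection{Step 2: The ROM and Its Defect}

Let $X_r\subset X_h$ have the $L^2$-orthonormal basis $\phi_1,\dots,\phi_r$, for example a POD basis, and let $\Phi(c)=\sum_ic_i\phi_i$. The \emph{Galerkin ROM} is the solution $u_r(t;p,z)=\Phi(c(t;p,z))$ of~\eqref{gal} with $Y=X_r$ and $u_r(0)=R_{X_r}(u_0(p)+z)$. More generally, a \emph{model} is any family $u_r=\Phi(c(t;p,z))$ that is continuous in $z$.

\begin{defin}\label{def:defect}
A model has defect at most $\delta$ on $Z\subset E_k$ if, for all $p\in P$, $z\in Z$, $n\in\{0,\dots,T-1\}$ and $t\in[0,1]$,
\[
\|u_r(0;p,z)-u_0(p)-z\|\le\delta,\qquad \|u_r(n+t;p,z)-S_p(t)u_r(n;p,z)\|\le\delta .
\]
\end{defin}

The defect is the FEM and ROM error over a single time unit. It can be estimated by the usual techniques~\cite{thomee}. Let $\mathfrak r(t)\in X_h$ be the FEM residual of $u_r$. That is, $(\mathfrak r,\chi)$ equals the left-hand side of~\eqref{gal} for $y=u_r$ and all $\chi\in X_h$.

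\begin{lem}\label{lem:defect}
Under Assumption~\ref{ass1}, the Galerkin ROM has defect at most $\delta$ on $Z\subset Z_3$ for each of the choices
\begin{align}
\delta&=\sup_{p\in P,\ z\in Z,\ t\le T}\Big(\|u_r(0)-u_0-z\|+Ch^2\big(1+\|u_r(t)\|+\|\partial_tu_r(t)\|\big)+C\|\mathfrak r(t)\|\Big),\label{post}\\
\delta&=C\gamma(X_r).\label{prior}
\end{align}
If $X_r$ contains the nodal interpolants of $e_1,\dots,e_J$, then $\gamma(X_r)\lesssim h^2+J^{-2}$.
\end{lem}

\begin{proof}
Let $Y$ be $X_h$ or $X_r$, and put $\gamma=\gamma(Y)$, $F(t)=e^{-tdA}-e^{-tdA_Y}\Pi_Y$ and $G(t)=d\int_0^tF$. For $|\arg\lambda|\le3\pi/4$, the operator
\[
(\lambda+A)^{-1}-(\lambda+A_Y)^{-1}\Pi_Y=(I+\lambda K)^{-1}(K-K_Y)(I+\lambda K_Y)^{-1}
\]
has norm at most $2\gamma$. Invert the Laplace transform along the boundary of this sector, passing the origin on an arc of radius $1/(td)$. This gives the first two bounds in
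\begin{equation}\label{FG}
\|F(t)\|\lesssim\min\{1,\gamma/t\},\qquad\|G(t)\|\lesssim\gamma,\qquad\|F(t)K_Y\|\lesssim\gamma .
\end{equation}
The third follows from the identity $F(t)K_Y=(I-e^{-tdA})(K-K_Y)-G(t)$.

Put $g(u)=f(u)+du$ and $y(t)=u_r(n+t)$. Then $\dot y+dA_Yy=\Pi_Yg(y)+\mathfrak r_Y$, where $\mathfrak r_Y=\mathfrak r$ if $Y=X_h$ and $\mathfrak r_Y=0$ if $Y=X_r$. So $y$ satisfies the Duhamel formula of $\dot u+dAu=g(u)$ up to the remainder
\[
-F(t)K_YA_Yy(0)-\int_0^tF(t-\theta)g(y(\theta))\dd\theta+\int_0^te^{-(t-\theta)dA_Y}\mathfrak r_Y(\theta)\dd\theta .
\]
Express $A_Yy(0)$ through the equation for $y$, and integrate the second term by parts using $G$. By~\eqref{FG}, the remainder is at most $C\sup_{[0,1]}\big(\gamma(1+\|y\|+\|\dot y\|)+\|\mathfrak r_Y\|\big)$. Gronwall's lemma gives the same bound for $\|y(t)-S(t)y(0)\|$ on $[0,1]$. The case $Y=X_h$ is~\eqref{post}.

For $Y=X_r$, the initial error is at most $\gamma\|A(u_0+z)\|$. The vector $A_Yu_r(0)=\Pi_YA(u_0+z)$ is bounded, so $\|\partial_tu_r(t)\|\le e^\mu\|\partial_tu_r(0)\|\lesssim1$ for $t\le1$. The proofs of~\eqref{diss} and of the boundedness in Lemma~\ref{lem:flow}(c) apply to~\eqref{gal} with the same constants. They bound $u_r(t)$ for all $t$, and $\partial_tu_r(t)$ for $t\ge1$. This proves~\eqref{prior}. For the last claim, approximate $w$ in~\eqref{gamma} by the interpolant of $\Pi_{E_J}w$.
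\end{proof}

\subsection{Step 3: Reachable Sets}

For $s\ge0$, let
\[
\Rcal^s(t):=\{u(t;p,z):p\in P,\ z\in Z_s\},\qquad
\omega_t^s(\varrho):=\dH\big(\Rcal^{s+\varrho}(t),\Rcal^s(t)\big).
\]
The set $\Rcal^0(t)$ is the reachable set $\Rcal(t)$ of~\cite{source}, while $s>0$ models an uncertainty in the first $k$ modes of the initial state. The \emph{sensitivity} $\omega_t^s$ is a property of the PDE and does not involve the discretization. By Lemma~\ref{lem:flow}(a), $\omega_t^s(\varrho)\le e^{\mu t}\varrho$.

Given $s$ and a margin $\rho>0$, an ODE reachability tool is used to compute an enclosure $\Ccal(t)\subset\R^r$ of
\begin{equation}\label{Rr}
\Rr(t):=\{c(t;p,z):p\in P,\ z\in Z_{s+\rho}\}.
\end{equation}
The time-dependent terms in~\eqref{post} are explicit functions of $(c,p)$. They can therefore be bounded on the sets $\Ccal(t)\times P$, whichever snapshots were used to choose $X_r$.

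\section{Main Result}\label{sec3}

The next assumption is needed only for Theorem~\ref{thm1}(iii) and Corollary~\ref{cor1}.

\begin{ass}\label{ass2}
The set $P\subset\R^{n_p}$ has diameter at most $\ell$. For all $p,q\in P$ and $u\in\R$,
\[
|d(p)-d(q)|+\|u_0(p)-u_0(q)\|\le\ell|p-q|,\qquad|f(u;p)-f(u;q)|\le\ell(1+|u|)\,|p-q| .
\]
\end{ass}

The following proposition takes the place of Gronwall's lemma. It is proved in Section~\ref{sec:proof}.

\begin{prop}\label{prop1}
Under Assumption~\ref{ass1}, there is $\Gamma_0\ge1$ such that the following holds for every $p\in P$ and every integer $T\ge1$. For $\yy=(y_0,\dots,y_T)\in H^{T+1}$, put $\Delta=\sum_{n=1}^T\|y_n-S(1)y_{n-1}\|$. If $\|y_0\|\le\ell+2$ and $\Gamma_0T^2\Delta\le1$, then there is an offset $\zeta(\yy)\in E_k$, depending continuously on $\yy$, such that
\begin{equation}\label{shadow}
\max_{0\le n\le T}\|S(n)(y_0+\zeta(\yy))-y_n\|\le\Gamma_0T^2\Delta .
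\end{equation}
\end{prop}

We set $\Gamma:=(1+e^\mu)^2\Gamma_0$ and define the enclosure
\begin{equation}\label{Rhat}
\Rhat(t):=\Phi(\Ccal(t))+\B_\rho .
\end{equation}

\begin{thm}\label{thm1}
Let Assumption~\ref{ass1} hold, and let $s\in[0,1]$ and $\rho\in(0,1]$. Consider a model whose defect on $Z_{s+\rho}$ is at most $\delta$, where
\begin{equation}\label{cond}
\Gamma\,T^3\delta\le\rho .
\end{equation}
Let $t\in[0,T]$ and $\Ccal(t)\supseteq\Rr(t)$. Then:
\begin{enumerate}[(i)]
\item $\Rcal^s(t)\subseteq\Rhat(t)$.
\item If $\dH(\Ccal(t),\Rr(t))\le\eta$, then $\ex\big(\Rhat(t),\Rcal^{s+2\rho}(t)\big)\le2\rho+\eta$, and hence
\[
\dH\big(\Rhat(t),\Rcal^s(t)\big)\le2\rho+\eta+\omega_t^s(2\rho).
\]
\item If Assumption~\ref{ass2} also holds, there is a constant $\alpha\in(0,1]$ with the following property. For Lebesgue almost every $s\in[0,1]$ there is $C_s<\infty$, depending only on $\Sigma$ and $s$, such that in the situation of (ii)
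\[
\dH\big(\Rhat(t),\Rcal^s(t)\big)\le C_s\,(T^2\rho)^\alpha+\eta .
\]
The exceptional set of $s$ does not depend on $T$, $t$, $\rho$ or the model.
\end{enumerate}
\end{thm}

\begin{proof}
For $p\in P$ and $z\in Z_{s+\rho}$, take $y_0=u_0(p)+z$ and $y_n=u_r(n;p,z)$ for $n\ge1$. Then $\Delta\le(1+e^\mu)T\delta$, so Proposition~\ref{prop1} applies by~\eqref{cond}. It gives an offset $\zeta(p,z)$ that is continuous in $z$. The case $n=0$ of~\eqref{shadow} shows that $\zeta(p,z)\in Z_\rho$. Lemma~\ref{lem:flow}(a) and Definition~\ref{def:defect} extend~\eqref{shadow} to all $t\in[0,T]$:
\begin{equation}\label{track}
\|u(t;p,z+\zeta(p,z))-u_r(t;p,z)\|\le e^\mu(\Gamma_0T^2\Delta+\delta)+\delta\le\Gamma T^3\delta\le\rho .
\end{equation}

(i) Fix $p\in P$ and $z^*\in Z_s$. The continuous map $z\mapsto z^*-\zeta(p,z)$ sends the $k$-dimensional ball $z^*+Z_\rho\subset Z_{s+\rho}$ into itself. By Brouwer's theorem, some $z$ in this ball satisfies $z+\zeta(p,z)=z^*$. By~\eqref{track}, $u(t;p,z^*)$ is within $\rho$ of $\Phi(c(t;p,z))$, and $c(t;p,z)\in\Ccal(t)$.

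(ii) Since $\Phi$ is an isometry, $\ex(\Rhat(t),\Phi(\Rr(t)))\le\rho+\eta$. By~\eqref{track}, $\ex(\Phi(\Rr(t)),\Rcal^{s+2\rho}(t))\le\rho$. Adding these gives the first bound. The second follows from the first, from (i) and from the definition of $\omega_t^s$.

(iii) By Lemma~\ref{lem:flow}(a) and the compactness of $H^1\subset H$, there is a finite set $\Xi\subset H$ such that
\begin{equation}\label{cover}
S_p(1)(y+\B_\epsilon)\subset S_p(1)y+\epsilon\,\Xi+\B_{\epsilon/4}\qquad\forall p\in P,\ y\in H,\ \epsilon>0 .
\end{equation}
Fix a forward invariant ball $\B_R$ with $R\ge\ell+3$, and give $P\times H$ the sum metric. For $t\le1$, the maps $(p,y)\mapsto(p,S_p(t)y)$ have a common Lipschitz constant $\Lambda_0\ge1$ on $P\times\B_R$. This follows from Duhamel's formula, Assumption~\ref{ass2} and $\|\partial_de^{td\partial_{xx}}\|\le1/d$.

Let $\mathcal K_n^s=\{(p,u(n;p,z)):p\in P,\ z\in Z_s\}$. We claim that there is $\beta>0$ such that, for all integers $n,i\ge0$, the set $\mathcal K_n^3$ has a cover $\mathcal W_{n,i}$ by at most $C2^{\beta i}$ sets of diameter at most $C2^{-i}$. If $n\le i$, divide $P\times Z_3$ into cells of diameter at most $(2\Lambda_0)^{-i}$ and take their images. If $n>i$, divide $P$ into such cells and pick a point $q$ in each. For $p$ in the cell of $q$, the state $u(n;p,z)\in S_p(i)\B_R$ is within $2^{-i}$ of $S_q(i)\B_R$. By~\eqref{cover}, the latter set is covered by $|\Xi|^i$ balls of radius $4^{-i}R$. This proves the claim.

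For each $W\in\mathcal W_{n,i}$ that meets $\mathcal K_n^3$, let $s_W=\inf\{s:W\cap\mathcal K_n^s\ne\emptyset\}$. Put $r_{n,i}=(1+n)^{-2}2^{-(\beta+1)i}$. The intervals $\{s:|s-s_W|\le\vartheta r_{n,i}\}$, taken over all $n$, $i$ and $W$, have total length at most $C\vartheta$. Hence, for almost every $s\in[0,1]$, there is $\vartheta>0$ such that $s$ lies in none of them.

Fix such $s$ and $\vartheta$, and suppose that $2\rho\le\vartheta r_{n,i}$. If $W\in\mathcal W_{n,i}$ meets $\mathcal K_n^{s+2\rho}$, then $s_W\le s+\vartheta r_{n,i}$. This forces $s_W<s$, so $W$ meets $\mathcal K_n^s$. Therefore $\omega_t^s(2\rho)\le C\Lambda_02^{-i}$ for $t\in[n,n+1]$. Taking the largest admissible $i$, we obtain
\[
\omega_t^s(2\rho)\lesssim\big((1+n)^2\rho/\vartheta\big)^\alpha,\qquad\alpha:=1/(\beta+1).
\]
If no $i$ is admissible, the same bound holds because $\omega_t^s(2\rho)\le2R$. We may take $1+n\le T$, and $\rho\le(T^2\rho)^\alpha$, so (iii) follows from (ii).
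\end{proof}

\begin{rem}
By Lemma~\ref{lem:defect}, condition~\eqref{cond} can be met with $O((T^3/\rho)^{1/2})$ mesh nodes and modes. The constant $\Gamma$ can be computed by following Section~\ref{sec:proof}, which uses no compactness argument. It has not been optimized, and~\eqref{old} may be the smaller bound on short horizons. The constant $C_s$ is not effective, but it plays no role in the soundness statement (i).
\end{rem}

As in~\cite{source}, Theorem~\ref{thm1} takes $\Ccal(t)$ as given. Proposition~\ref{prop1} also bounds the cost of set propagation. By a \emph{simulation} we mean an approximate evaluation of $S_p(1)y$ at one point $(p,y)$.

\begin{cor}\label{cor1}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold, and let $s\in[0,1]$ and $\rho\in(0,1]$. From at most $C(T/\rho)^C$ simulations, each with error at most $\rho/(CT^3)$, one can construct finite unions of balls $\Rhat(n)$ such that
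\[
\Rcal^s(n)\subseteq\Rhat(n)\subseteq\Rcal^{s+\rho}(n)+\B_\rho,\qquad n=0,\dots,T .
\]
\end{cor}

\begin{proof}
Let $\delta=c\rho/T^3$ with $c$ small. Choose $O(\delta^{-n_p})$ points of $P$ so that each $p\in P$ has a chosen point $q$ with $\|u_0(p)-u_0(q)\|\le\delta/2$ and $\|S_p(1)y-S_q(1)y\|\le\delta/4$ on $\B_R$.

For each $q$, let $\Ncal_0\subset u_0(q)+Z_s$ be a $\delta/2$-net with $O(\delta^{-k})$ points. Given $\Ncal_n$, compute for each $y\in\Ncal_n$ a point $\tilde Sy$ within $\delta/16$ of $S_q(1)y$. Let $\Ncal_{n+1}$ be a maximal $\delta/4$-separated subset of $\tilde S\Ncal_n+\delta\,\Xi$. Define $\Rhat(n)$ as the union over $q$ of the sets $\Ncal_n+\B_\delta$.

The first inclusion follows by induction from~\eqref{cover}, because the four errors add up to $\delta/4+\delta/4+\delta/16+\delta/4\le\delta$. Each point of $\Ncal_n$ is the end of a sequence that starts in $u_0(q)+Z_s$ and satisfies $\|y_j-S_q(1)y_{j-1}\|\le C_*\delta$, for a constant $C_*$. So the sets $\Ncal_n$ lie in a fixed ball, and Proposition~\ref{prop1} gives the second inclusion if $c$ is small.

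It remains to count the points. If $m$ balls of radius $\epsilon\ge4C_*\delta$ cover $\Ncal_n$, then by~\eqref{cover} $m|\Xi|$ balls of radius $\epsilon/2$ cover $\Ncal_{n+1}$. Hence there is $i=O(\log(1/\delta))$ such that $|\Xi|^i$ balls of radius $4C_*\delta$ cover $\Ncal_n$ for every $n\ge i$. For $y$ in one of these balls, the sets $S_q(1)y+\delta\,\Xi$ lie in one translate of $\delta\mathcal K$, where $\mathcal K$ is a fixed compact set. They are thus covered by $C$ balls of radius $\delta/32$. Enlarged by $\delta/16$, each of these balls contains at most one point of $\Ncal_{n+1}$. So $|\Ncal_{n+1}|\le C|\Xi|^i$ for $n\ge i$, while $|\Ncal_n|\le|\Xi|^i|\Ncal_0|$ for $n\le i$. Summing over $n$ and $q$ gives the bound.
\end{proof}

Each simulation needs only a mesh of size $h\asymp\rho/T^3$. Indeed, the first bound in~\eqref{FG} and Gronwall's lemma give the FEM error $O(h^2\log(1/h))$ at time $1$ for $L^2$-projected data in a fixed ball of $H$.

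\subsection{Proof of Proposition~\ref{prop1}}\label{sec:proof}

We fix $p$. We first show that the linearized flow splits into ordered modes. We then show that no mode can contract by more than a factor $CT^2$ and afterwards expand by more than $CT^2$. Each error can therefore be propagated at cost $CT^2$, forward in time in some modes and backward in the others.

\subsubsection{Ordered modes of the linear equation}

For $j\ge1$ let $W_j=\{0<x_1<\dots<x_j<L\}$. Identify the exterior power $\wedge^jH$ isometrically with $L^2(W_j)$ through $w_1\wedge\dots\wedge w_j\mapsto\det[w_a(x_b)]$. If $U$ is compact with singular values $\sigma_1\ge\sigma_2\ge\cdots$, then $\|\wedge^jU\|=\sigma_1\cdots\sigma_j$. For operators on $L^2(W_j)$, write $B\preceq B'$ if $B'-B$ preserves nonnegative functions. Then $0\preceq B\preceq B'$ implies $\|B\|\le\|B'\|$.

The kernel of $\wedge^je^{t\partial_{xx}}$ is $\mathsf H_t(x,x')=\det[\mathsf h_t(x_a,x'_b)]$, where $\mathsf h_t$ is the Neumann heat kernel. By the Karlin--McGregor theorem~\cite{karlin}, $\mathsf H_t$ is the transition density of $j$ independent reflected Brownian motions killed at their first coincidence. In particular, $\mathsf H_t\ge0$ on $W_j\times W_j$.

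The operator $\wedge^jU^a$ is obtained from this semigroup, run at speed $d$, by adding the potential $\sum_ba(x_b,t)$. After a constant is added to make this potential nonnegative, every term of the Dyson series is positive and increases with the potential. Adding a function of $t$ alone multiplies the evolution by a scalar. Hence, for any two potentials,
\begin{equation}\label{compare}
0\preceq\wedge^jU^a(t,t')\preceq\exp\Big(j\int_{t'}^t\operatorname*{ess\,sup}_{x}(a-\tilde a)\Big)\wedge^jU^{\tilde a}(t,t').
\end{equation}

We also need a two-sided bound on the kernel. For $I=\{i_1<\dots<i_j\}$ put $\Psi_I=e_{i_1}\wedge\dots\wedge e_{i_j}$ and $\nu_I=\sum_{i\in I}\nu_i$. Then $\mathsf H_t(x,x')=\sum_Ie^{-t\nu_I}\Psi_I(x)\Psi_I(x')$. Each $e_i$ is a multiple of the Chebyshev polynomial of degree $i-1$ in $\xi=\cos(\pi x/L)$. Taking divided differences in $\xi$ gives
\[
\Psi_I(x)=\prod_{a<b}(\xi_b-\xi_a)\cdot\det\big[e_{i_a}[\xi_1,\dots,\xi_b]\big].
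\]
For $I_0=\{1,\dots,j\}$ the last matrix is triangular with a nonzero constant diagonal. So $\Psi:=\pm\Psi_{I_0}$ is positive on $W_j$ for one choice of sign. For general $I$, Markov's inequality for polynomials bounds the entries of column $b$ by $C(\max I)^{2(b-1)}$. Thus $|\Psi_I|\le C(\max I)^{j^2}\Psi$ for $j\le k$.

Since $\nu_I>\nu_{I_0}$ for $I\ne I_0$, we can fix an integer $\tau\ge1$ such that
\[
\sum_{I\ne I_0}C^2(\max I)^{2j^2}e^{-d_{\min}\tau(\nu_I-\nu_{I_0})}\le\tfrac12\qquad\text{for all }j\le k .
\]
Then $\mathsf H_{d\tau}(x,x')\asymp\Psi(x)\Psi(x')$. For integers $0\le m\le n\le N$, write $U_{n,m}=U^a(n\tau,m\tau)$. Let $\mathsf P$ be the orthogonal projector onto the span of the unit vector $\Psi$. Comparing $a$ with $0$ in both directions in~\eqref{compare}, we find
\begin{equation}\label{rankone}
C^{-1}\mathsf P\preceq\wedge^jU_{n+1,n}\preceq C\,\mathsf P,\qquad j\le k .
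\end{equation}
Let $\sigma_j(n,m)$ be the $j$th singular value of $U_{n,m}$, with $\sigma_j(n,n)=1$.

\begin{lem}\label{lem:linear}
Let $|a|\le\ell$, $a\le\mu$ and $1\le j\le k$. For $0\le m\le n\le N$, with constants independent of $N$:
\begin{enumerate}[(a)]
\item $\sigma_j(n,m)\asymp\sigma_j(n,0)/\sigma_j(m,0)$, and $\sigma_j(n,m)\asymp1$ if $n=m+1$. Moreover, $\sigma_{k+1}(n,m)\le1$.
\item If $\tilde\sigma_j$ corresponds to another such potential $\tilde a$, then $\big|\log\sigma_j(n,m)-\log\tilde\sigma_j(n,m)\big|\le2k\int_{m\tau}^{n\tau}\|a-\tilde a\|_\infty\dd t$.
\item There are projectors $Q_n$ onto $\mathcal E_n:=U_{n,0}E_j$ such that $\|Q_n\|\lesssim1$, $U_{n,m}Q_m=Q_nU_{n,m}$, and
\[
\|U_{n,m}(I-Q_m)\|\lesssim\sigma_{j+1}(n,m),\qquad\|U_{n,m}^{-1}Q_n\|\lesssim1/\sigma_j(n,m).
\]
Here $U_{n,m}^{-1}$ is the inverse of $U_{n,m}:\mathcal E_m\to\mathcal E_n$.
\end{enumerate}
\end{lem}

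\begin{proof}
Put $M_j(n,m)=\|\wedge^jU_{n,m}\|$ and $M_0=1$, so that $\sigma_j=M_j/M_{j-1}$. Iterating~\eqref{rankone} shows that $M_j>0$ for $j\le k$. For $n\ge m+2$, apply~\eqref{rankone} only to the first and last steps. Then $\wedge^jU_{n,m}$ lies between two fixed multiples of $\mathsf P(\wedge^jU_{n-1,m+1})\mathsf P$, which is a scalar multiple of $\mathsf P$. Taking norms identifies the scalar up to a constant. Thus
\begin{equation}\label{rankone2}
C^{-1}M_j(n,m)\,\mathsf P\preceq\wedge^jU_{n,m}\preceq C\,M_j(n,m)\,\mathsf P\qquad(n>m).
\end{equation}
It follows that $M_j(n,0)\asymp M_j(n,m)M_j(m,0)$. With~\eqref{rankone}, this gives the first two claims in (a). By~\eqref{compare} with $\tilde a=0$ and by~\eqref{defk},
\[
\sigma_{k+1}(n,m)^{k+1}\le M_{k+1}(n,m)\le\exp\Big((n-m)\tau\Big[(k+1)\mu-d\,\frac{\pi^2}{L^2}\,\frac{k(k+1)(2k+1)}6\Big]\Big)\le1 .
\]
Part (b) follows by taking norms in~\eqref{compare} for $j$ and $j-1$, in both directions.

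For (c), let $\Psi_n^+=(\wedge^jU_{n,0})\Psi$ and $\Psi_n^-=(\wedge^jU_{N,n}^*)\Psi$. These are the wedge products of bases of $\mathcal E_n$ and of $U_{N,n}^*E_j$. By~\eqref{rankone2},
\[
\|\Psi_n^+\|\asymp M_j(n,0),\qquad\|\Psi_n^-\|\asymp M_j(N,n),\qquad(\Psi_n^+,\Psi_n^-)\asymp M_j(N,0)\asymp\|\Psi_n^+\|\,\|\Psi_n^-\| .
\]
Consider the matrix of inner products between orthonormal bases of the two spaces. Its singular values are at most $1$, and their product is $(\Psi_n^+,\Psi_n^-)/(\|\Psi_n^+\|\|\Psi_n^-\|)\gtrsim1$. So its inverse is bounded. Therefore the projector $Q_n$ onto $\mathcal E_n$ along $\mathcal F_n:=(U_{N,n}^*E_j)^\perp$ exists and is bounded. The commutation relation holds because $U_{n,m}\mathcal E_m=\mathcal E_n$ and $U_{n,m}\mathcal F_m\subset\mathcal F_n$.

Note that $\|\Psi_n^+\|/\|\Psi_m^+\|\asymp M_j(n,m)$. For $g\in\mathcal F_m$, the bound on $I-Q_n$ gives
\[
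\|U_{n,m}g\|\lesssim\dist(U_{n,m}g,\mathcal E_n)=\frac{\|\Psi_n^+\wedge U_{n,m}g\|}{\|\Psi_n^+\|}\le\frac{M_{j+1}(n,m)\|\Psi_m^+\|\,\|g\|}{\|\Psi_n^+\|}\lesssim\sigma_{j+1}(n,m)\|g\| .
\]
A unit vector $g\in\mathcal E_m$ can be completed to an orthonormal basis of $\mathcal E_m$, and this gives
\[
M_j(n,m)\asymp\|\Psi_n^+\|/\|\Psi_m^+\|\le\|U_{n,m}g\|\,M_{j-1}(n,m).
\]
These are the two required bounds.
\end{proof}

\subsubsection{Contraction followed by expansion}

From now on write $S=S(\tau)$. For $N\ge1$ and $\yy=(y_0,\dots,y_N)$, put
\[
\bar y_n=S(y_{n-1}),\qquad\delta_n=\|y_n-\bar y_n\|,\qquad\Delta_\tau=\sum_{n=1}^N\delta_n .
\]
Let $\mathcal O$ be the open set of sequences with $\|y_0\|<\ell+4$ and $\Delta_\tau<c_0N^{-2}$, where the constant $c_0\in(0,1]$ is chosen below. By~\eqref{diss}, these sequences lie in a fixed ball. We use the potential $a(t)=f'(S(t-n\tau)y_n)$ on $[n\tau,(n+1)\tau)$, so that $U_{n+1,n}=DS(y_n)$.

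\begin{lem}\label{lem:valley}
There are constants $c_0\in(0,1]$ and $\Lambda\ge1$ such that, for all $N\ge1$, $\yy\in\mathcal O$, $1\le j\le k$ and $0\le n_-\le m\le n_+\le N$,
\[
\min\big\{1/\sigma_j(m,n_-),\ \sigma_j(n_+,m)\big\}\le\Lambda N^2 .
\]
\end{lem}

\begin{proof}
Let $b_n=\sigma_j(n,0)$. By Lemma~\ref{lem:linear}(a), it suffices to prove that
\[
\epsilon:=b_m/\min\{b_{n_-},b_{n_+}\}\gtrsim N^{-2}.
\]
This is trivial if $m=0$. Since $b_0\asymp b_1$, we may assume that $n_-\ge1$. We may also assume that $m$ minimizes $b_n$ over $[n_-,n_+]$.

\emph{The motion is slow near $m$.} Let $\mathcal V(y)=\partial_tS(t)y|_{t=\tau}$ and $v_n=\mathcal V(y_{n-1})$ for $n\ge1$. The $v_n$ are bounded by Lemma~\ref{lem:flow}(c). Since $\Sigma$ is autonomous, the chain rule gives
\begin{equation}\label{chain}
\partial_tS(t)\bar y_n=DS(t)(\bar y_n)\,v_n,\qquad t\ge0 .
\end{equation}
In particular $\mathcal V(\bar y_n)=DS(\bar y_n)v_n$. Hence
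\[
g_{n+1}:=v_{n+1}-U_{n+1,n}v_n=\mathcal V(y_n)-\mathcal V(\bar y_n)+\big(DS(\bar y_n)-DS(y_n)\big)v_n ,
\]
and $\|g_{n+1}\|\lesssim\delta_n$ by Lemma~\ref{lem:flow}(b),(c). With the projectors of Lemma~\ref{lem:linear}(c), for $n_-\le n\le n_+$,
\begin{align*}
(I-Q_n)v_n&=U_{n,n_-}(I-Q_{n_-})v_{n_-}+\sum_{n_-<i\le n}U_{n,i}(I-Q_i)g_i,\\
Q_nv_n&=U_{n_+,n}^{-1}Q_{n_+}v_{n_+}-\sum_{n<i\le n_+}U_{i,n}^{-1}Q_ig_i .
\end{align*}
Since $\sigma_{j+1}\le\sigma_j$, each operator here that carries a vector from index $i$ to index $n$ has norm $O(b_n/b_i)$. As $b_i\ge b_m$, we obtain
\begin{equation}\label{slow}
\|v_n\|\lesssim\frac{b_n}{b_m}\,(\epsilon+\Delta_\tau),\qquad n_-\le n\le n_+ .
\end{equation}

\emph{The potential is almost constant in time near $m$.} Let $\kappa>1$ be a constant to be fixed; the implied constants below do not depend on it. If $\epsilon\ge1/\kappa$, we are done. Otherwise $b_{n_\pm}>\kappa b_m$. So there is a smallest $q\ge1$ with $\max\{b_{m-q},b_{m+q}\}>\kappa b_m$, and $[m-q,m+q]\subset[n_-,n_+]$. By minimality of $q$ and $b_{n+1}\asymp b_n$, we have $b_n\lesssim\kappa b_m$ for $|n-m|\le q$. Thus~\eqref{slow} gives
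\[
\Theta:=\sum_{|n-m|\le q}\big(\|v_n\|+\delta_n\big)\lesssim\kappa q\,(\epsilon+\Delta_\tau).
\]
By Lemma~\ref{lem:flow}(a),(b) and~\eqref{chain}, for $0<t\le\tau$,
\[
\|S(t)y_n-\bar y_n\|_\infty\le\|S(t)y_n-S(t)\bar y_n\|_\infty+\|S(t)\bar y_n-\bar y_n\|_\infty\lesssim t^{-1/4}\delta_n+\|v_n\| .
\]
The case $t=\tau$ bounds $\|\bar y_{n+1}-\bar y_n\|_\infty$. Summing, we get $\|S(t)y_n-\bar y_m\|_\infty\lesssim t^{-1/4}\Theta$ for $|n-m|\le q$. The time-independent potential $\tilde a=f'(\bar y_m)$ therefore satisfies
\begin{equation}\label{frozen}
\int_{(m-q)\tau}^{(m+q)\tau}\|a-\tilde a\|_\infty\dd t\lesssim q\,\Theta\lesssim\kappa N^2(\epsilon+\Delta_\tau).
\end{equation}

\emph{Conclusion.} For the potential $\tilde a$, the evolution operators from $m-q$ to $m$ and from $m$ to $m+q$ are equal. By Lemma~\ref{lem:linear}(b) and~\eqref{frozen},
\[
\log\frac{\sigma_j(m+q,m)}{\sigma_j(m,m-q)}\le C\kappa N^2(\epsilon+\Delta_\tau).
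\]
On the other hand, Lemma~\ref{lem:linear}(a) gives
\[
\frac{\sigma_j(m+q,m)}{\sigma_j(m,m-q)}\asymp\frac{b_{m+q}}{b_m}\cdot\frac{b_{m-q}}{b_m}\ge\kappa .
\]
Fix $\kappa$ so large that the logarithm is at least $1$, and then fix $c_0$ with $C\kappa c_0\le1/2$. It follows that $\epsilon\ge1/(2C\kappa N^2)$.
\end{proof}

\subsubsection{The linearized correction}

Define $\mathcal G(\yy)=(y_n-S(y_{n-1}))_{n=1}^N$. Give $H^{N+1}$ the maximum norm and $H^N$ the sum norm, so that $\|\mathcal G(\yy)\|=\Delta_\tau$. By Lemma~\ref{lem:flow}(b), $\mathcal G$ has the Lipschitz derivative
\[
D\mathcal G(\yy)w=(w_n-U_{n,n-1}w_{n-1})_{n=1}^N .
\]
We claim that, for $\yy\in\mathcal O$, this operator has a linear right inverse $\mathcal J_{\yy}$ with range in $E_k\times H^N$ and norm at most $\Lambda_1N^2$, for a constant $\Lambda_1$.

By linearity, it suffices to treat a right-hand side with a single nonzero entry $g$, at index $m$. Let $j\in\{0,\dots,k\}$ be the smallest integer such that
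\[
\sigma_{j+1}(n,m)\le\Lambda N^2\qquad\text{for all }n\ge m .
\]
It exists because $\sigma_{k+1}\le1$, and it does not depend on $g$. If $j\ge1$, then $\sigma_j(n_+,m)>\Lambda N^2$ for some $n_+\ge m$. Lemma~\ref{lem:valley} then gives $1/\sigma_j(m,n)\le\Lambda N^2$ for all $n\le m$. Use the projectors of Lemma~\ref{lem:linear}(c) for this $j$, with $Q_m=0$ if $j=0$, and set
\[
w_n=U_{n,m}(I-Q_m)g\quad(n\ge m),\qquad w_n=-U_{m,n}^{-1}Q_mg\quad(n<m).
\]
Then $w_n-U_{n,n-1}w_{n-1}$ equals $g$ for $n=m$ and vanishes otherwise. Also $w_0\in E_k$ and $\max_n\|w_n\|\lesssim N^2\|g\|$. This proves the claim.

\subsubsection{The nonlinear correction}

We use the classical continuous Newton method. For $\yy'$ near $\yy\in\mathcal O$, the operator $\mathcal J_{\yy}(D\mathcal G(\yy')\mathcal J_{\yy})^{-1}$ is Lipschitz in $\yy'$. It is a right inverse of $D\mathcal G(\yy')$, has range in $E_k\times H^N$, and has norm at most $2\Lambda_1N^2$. Convex combinations preserve these three properties. A locally finite, locally Lipschitz partition of unity on the metric space $\mathcal O$ therefore yields a locally Lipschitz field $\mathcal J(\cdot)$ that has them on all of $\mathcal O$.

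Let $\|y_0\|\le\ell+2$, $\Delta_\tau<c_0N^{-2}$ and $2\Lambda_1N^2\Delta_\tau\le1$. Consider the ODE
\[
\frac{\mathrm d\mathbf Y}{\mathrm d\theta}=-\mathcal J(\mathbf Y)\,\mathcal G(\yy),\qquad\mathbf Y(0)=\yy .
\]
As long as the solution exists and $\theta\le1$, we have $\mathcal G(\mathbf Y(\theta))=(1-\theta)\mathcal G(\yy)$, and the speed is at most $2\Lambda_1N^2\Delta_\tau\le1$. Thus $\|\mathcal G(\mathbf Y)\|\le\Delta_\tau$ and $\|Y_0\|\le\ell+3$. At any right endpoint $\theta^*\le1$ the solution has a limit in $\mathcal O$, so it extends to $[0,1]$.

The sequence $\mathbf Y(1)$ is an exact orbit of $S$ and is within $2\Lambda_1N^2\Delta_\tau$ of $\yy$. The vector $\zeta:=Y_0(1)-y_0$ lies in $E_k$. It depends continuously on $\yy$, by continuous dependence for locally Lipschitz ODEs.

Finally, let $(y_0,\dots,y_T)$ be as in Proposition~\ref{prop1}, and let $N=\lfloor T/\tau\rfloor$. If $N=0$, take $\zeta=0$. Otherwise the subsequence $(y_{n\tau})_{n=0}^N$ has $\Delta_\tau\le e^{\mu\tau}\Delta$, so the construction applies to it when $\Gamma_0$ is large enough. Every index up to $T$ follows a multiple of $\tau$ by fewer than $\tau$ steps. By Lemma~\ref{lem:flow}(a), the left-hand side of~\eqref{shadow} is at most
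\[
e^{\mu\tau}\big(2\Lambda_1N^2e^{\mu\tau}\Delta+\Delta\big)\le\Gamma_0T^2\Delta ,
\]
again for large $\Gamma_0$. This proves Proposition~\ref{prop1}.\hfill$\square$

\section{Illustrations}\label{sec4}

The examples below are analytical; we report no numerical experiments. In all of them $L=1$, and the reactions are extended as in Remark~\ref{rem1}.

\smallskip\noindent\textbf{A saddle-node: the power $3$ is optimal.}
Let $T\ge2$ and $\delta\in(0,1]$. Define $\epsilon$ by $\int_{-1}^1(v^2+\epsilon^2)^{-1}\dd v=T$, so that $\epsilon\le\min\{1,\pi/T\}$. On $[0,5]$ take $f(u)=\chi(u)((u-2)^2+\epsilon^2)$, where $\chi$ is a fixed smooth function with $\chi=1$ on $[0,4]$ and $\chi(5)=0$. Let $P$ be a single point and $u_0\equiv1$. Let $\widetilde\Sigma$ be the system with reaction $f-\delta'$, where $\delta'=e^{-\mu}\delta$, and denote its reachable sets by $\widetilde\Rcal^s(t)$.

Both systems satisfy Assumption~\ref{ass1} with constants independent of $T$ and $\delta$. Fix $d$ so large that $k=1$. Then all offsets and solutions are constant in space. The solutions of $\widetilde\Sigma$ form a model with $r=1$ that has defect at most $\delta$ for both systems.

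For $\Sigma$, the variable $v=u-2$ moves from $-1$ to $1$ in time exactly $T$. Suppose that $\ex(\Rcal^0(T),\widetilde\Rcal^\rho(T))\le\rho<1/2$. Then a solution of $\dot v=v^2+\epsilon^2-\delta'$ crosses $[-1+\rho,1-\rho]$ within time $T$. Hence $\delta'<\epsilon^2$ and
\[
T\ge\int_{-1}^1\frac{\mathrm dv}{v^2+\epsilon^2-\delta'}-8\rho\ge T+\delta'\int_{-\epsilon}^{\epsilon}\frac{\mathrm dv}{(v^2+\epsilon^2)^2}-8\rho\ge T+\frac{\delta'}{2\epsilon^3}-8\rho .
\]
We conclude that $\ex(\Rcal^0(T),\widetilde\Rcal^\rho(T))\le\rho$ implies
\begin{equation}\label{lower}
\rho\ge\min\Big\{\frac12,\ \frac{e^{-\mu}}{16\pi^3}\,T^3\delta\Big\}.
\end{equation}
For $s=0$ and $\Ccal(T)=\Rr(T)$, conclusion (i) of Theorem~\ref{thm1} thus requires~\eqref{lower}. So the factor $T^3$ in~\eqref{cond} cannot be replaced by $o(T^3)$, and $T^2$ in Proposition~\ref{prop1} cannot be replaced by $o(T^2)$. No other construction from the model and $\delta$ does better. It would return the same set for both systems, and a set that contains $\Rcal^0(T)$ and has excess at most $\rho$ over $\widetilde\Rcal^\rho(T)$ again forces~\eqref{lower}.

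\smallskip\noindent\textbf{An unstable equilibrium: the sensitivity term is necessary.}
A model with defect at most $\delta/2$ for $\Sigma$ has defect at most $\delta$ for each system obtained by adding some $z\in Z_{\delta/2}$ to $u_0$. A set that is sound for all these systems contains $\Rcal^{s+\delta/2}(t)$. Its Hausdorff distance to $\Rcal^s(t)$ is therefore at least $\omega_t^s(\delta/2)$.

Now take $f(u)=u(1-u)(u-\frac12)$ and $u_0\equiv\frac12$. A constant deviation $v=u-\frac12\in[0,\frac14]$ satisfies $\dot v\ge\frac3{16}v$. Hence $\omega_t^0(\varrho)\ge\min\{\frac14,\varrho e^{3t/16}\}$ for $\varrho\le\frac14$. So the term $\omega_t^s$ cannot be removed from (ii), and (iii) cannot hold for every $s$.

\smallskip\noindent\textbf{The examples of~\cite{source}.}
For the logistic example, $\mu=1.2$ and $d=0.01$, so~\eqref{defk} gives $k=6$. The Allen--Cahn example has $f=u(1-u)(u-p_1)$, $p_1\in[0.3,0.7]$, $d\in[0.08,0.12]$ and $u_0=0.5+0.1\cos\pi x$. One can take $\mu=0.264$, which gives $k=1$. A single constant offset thus suffices for every horizon.

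In this example the sensitivity at $s=0$ is small uniformly in time. For $\varrho\le0.4$, the solutions with offsets in $Z_\varrho$ stay in $[0,1]$ and satisfy
\[
\tfrac{\mathrm d}{\mathrm dt}\|\partial_xu\|^2\le2(\mu-d\pi^2)\|\partial_xu\|^2\le-\|\partial_xu\|^2 .
\]
Each is therefore within $Ce^{-t/2}$ of its spatial mean. Without offset, comparison with the ODE gives $1-u\le Ce^{-t/2}$ for $p_1=0.3$, and $u\le Ce^{-t/2}$ for $p_1=0.7$, because $f'=-0.7$ at the limiting equilibrium in both cases. By continuity in $p_1$, the means of the states in $\Rcal^0(t)$ cover $[Ce^{-t/2},1-Ce^{-t/2}]$. Hence
\[
\omega_t^0(\varrho)\le\min\{\varrho e^{t/3},Ce^{-t/2}\}\le C\varrho^{3/5}.
\]
For $\rho=\Gamma T^3\delta\le0.2$, Theorem~\ref{thm1} gives $\dH(\Rhat(t),\Rcal^0(t))\le C(T^3\delta)^{3/5}+\eta$ for all $t\le T$.

\section{Conclusion}\label{sec5}

For scalar dissipative reaction--diffusion equations on an interval with a $C^{1,1}$ reaction, a fixed number of initial offsets reduces the inflation needed for a sound enclosure from an exponential in the horizon to the optimal order $T^3$. Apart from the tolerance of the ODE tool, the rest of the Hausdorff error is the sensitivity of the exact reachable set. For Lipschitz families with finitely many parameters, this sensitivity grows polynomially for almost every size of the initial uncertainty. The proof relies on total positivity and does not cover coupled systems or higher space dimensions. Obtaining a value of $\Gamma$ small enough for practical use remains open.

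\begin{thebibliography}{99}
\bibitem{althoff} M.~Althoff, G.~Frehse, and A.~Girard, ``Set propagation techniques for reachability analysis,'' \emph{Annu. Rev. Control Robot. Auton. Syst.}, vol.~4, pp.~369--395, 2021.
\bibitem{tran} H.-D.~Tran, W.~Xiang, S.~Bak, and T.~T.~Johnson, ``Reachability analysis for one dimensional linear parabolic equations,'' \emph{IFAC-PapersOnLine}, vol.~51, no.~16, 2018.
\bibitem{source} M.~A.~Ouchdiri, M.~Maghenem, S.~Benjelloun, and A.~Saoud, ``Certified reachable sets for nonlinear reaction--diffusion systems,'' arXiv:2606.24500, 2026.
\bibitem{garcia} B.~Garc\'ia-Archilla, A.~Garc\'ia-Mascaraque, and J.~Novo, ``POD-ROM methods: error analysis for continuous parametrized approximations,'' arXiv:2504.17895, 2025.
\bibitem{berg} J.~B.~van den Berg and M.~Breden, ``A simple rigorous integrator for semilinear parabolic PDEs,'' arXiv:2601.05146, 2026.
\bibitem{lessard} J.-P.~Lessard and A.~Takayasu, ``Rigorous integration of semilinear parabolic PDEs: forward evolution bounds and projected boundary value problems,'' arXiv:2610.29871, 2026.
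\bibitem{sanz} S.~Larsson and J.-M.~Sanz-Serna, ``A shadowing result with applications to finite element approximation of reaction-diffusion equations,'' \emph{Math. Comp.}, vol.~68, pp.~55--72, 1999.
\bibitem{larsson} S.~Larsson and S.~Yu.~Pilyugin, ``Numerical shadowing near the global attractor for a semilinear parabolic equation,'' Preprint 1998:21, Chalmers University of Technology, 1998.
\bibitem{arrieta} J.~M.~Arrieta, A.~N.~Carvalho, and C.~R.~Takaessu Jr., ``Shadowing for infinite dimensional dynamical systems,'' arXiv:2502.08315, 2025.
\bibitem{petrov} A.~A.~Petrov and S.~Yu.~Pilyugin, ``Shadowing near nonhyperbolic fixed points,'' arXiv:1310.0496, 2013.
\bibitem{tikhomirov} S.~Tikhomirov, ``H\"older shadowing on finite intervals,'' arXiv:1106.4053, 2011.
\bibitem{henry85} D.~Henry, ``Some infinite-dimensional Morse--Smale systems defined by parabolic partial differential equations,'' \emph{J. Differential Equations}, vol.~59, pp.~165--205, 1985.
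\bibitem{angenent86} S.~B.~Angenent, ``The Morse--Smale property for a semi-linear parabolic equation,'' \emph{J. Differential Equations}, vol.~62, pp.~427--442, 1986.
\bibitem{chow} S.-N.~Chow, K.~Lu, and J.~Mallet-Paret, ``Floquet bundles for scalar parabolic equations,'' \emph{Arch. Rational Mech. Anal.}, vol.~129, pp.~245--304, 1995.
\bibitem{karlin} S.~Karlin and J.~McGregor, ``Coincidence probabilities,'' \emph{Pacific J. Math.}, vol.~9, pp.~1141--1164, 1959.
\bibitem{schwarz} B.~Schwarz, ``Totally positive differential systems,'' \emph{Pacific J. Math.}, vol.~32, pp.~203--229, 1970.
\bibitem{corless} R.~M.~Corless and S.~Yu.~Pilyugin, ``Approximate and real trajectories for generic dynamical systems,'' \emph{J. Math. Anal. Appl.}, vol.~189, pp.~409--423, 1995.
\bibitem{emz} M.~Efendiev, A.~Miranville, and S.~Zelik, ``Exponential attractors for a nonlinear reaction-diffusion system in $\R^3$,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol.~330, pp.~713--718, 2000.
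\bibitem{angenent90} S.~B.~Angenent, ``Nonlinear analytic semiflows,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol.~115, pp.~91--107, 1990.
\bibitem{henry81} D.~Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math., vol.~840, Springer, 1981.
\bibitem{thomee} V.~Thom\'ee, \emph{Galerkin Finite Element Methods for Parabolic Problems}, 2nd~ed., Springer, 2006.
\end{thebibliography}
\end{document}
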